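# On Randomness and Unknown Corruption in Robust Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the optimization of a function of bounded Reproducing Kernel Hilbert Space (RKHS) norm from $T$ samples that an adversary corrupts with total budget $C$. We ask what a player loses by not knowing $C$, and by having only $H$ random bits hidden from the adversary. For every kernel, we characterize the regret curves, viewed as functions of $C$, that a single algorithm can attain. The characterization is tight up to factors logarithmic in $T$ and in the covering number of the domain. The optimal curves form a one-parameter family indexed by the uncorrupted regret $R$. For the Matérn-$\nu$ kernel in dimension $d$, they are
$$R+C+T\min\Big\{(C/R)^{\nu/d},\ (H+1)^{-\frac{\nu}{2\nu+d}}\Big\},\qquad R\ge T^{\frac{\nu+d}{2\nu+d}}.$$
Thus, a random bit is worth about one uncorrupted sample. A purely additive dependence on $C$ is attainable without knowing $C$, but only with a nearly linear number of bits. We also determine the curves for the squared exponential and linear kernels.

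## 1 Introduction

Without corruptions, the minimax regret of non-Bayesian Gaussian process (GP) bandit optimization is now known up to logarithmic factors for general kernels (Ma and Scarlett, 2026). Less is known about the corrupted model of Bogunovic et al. (2020).

Cai and Scarlett (2021) proved that a deterministic algorithm in this model must pay a term that grows with both the corruption level and the time horizon. They raised three questions. What is the correct joint dependence? How far does robustness rely on randomization? Is an unknown corruption level provably harder than a known one?

We answer these questions together, by describing everything that one algorithm can guarantee across all corruption levels. Our contributions are as follows:

- **General kernels.** We prove a lower bound on the whole regret curve of any algorithm, in terms of its uncorrupted regret and its number of random bits. We give an algorithm that matches this curve at all corruption levels simultaneously.
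- **The value of randomness.** For the Matérn and squared exponential (SE) kernels, we find the regret attainable with each number of bits. For the Matérn kernel, randomness gives no benefit below a polynomial threshold. For both kernels, regret that is additive in $C$ at all levels requires $T/\mathrm{polylog}(T)$ bits.
- **The price of an unknown budget.** With $T$ bits, not knowing $C$ costs only logarithmic factors. For deterministic algorithms it costs polynomially more, and we determine the trade-off.

Earlier results are discussed in Section 2, and the origins of our techniques in Section 4.4.

## 2 Problem Setup

Table 1 previews the results for the Matérn kernel.

| Setting | Existing lower bound | Our upper and lower bound |
|---|---|---|
| Known $C$, deterministic | $C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}$ | $C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}$ |
| Known $C$, $H$ bits | $C$ | $C+\min\{C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}},\,T(H+1)^{-\frac{\nu}{2\nu+d}}\}$ |
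| Unknown $C$, deterministic, uncorrupted regret $R$ | $R+C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}$ | $R+C+T\min\{1,(C/R)^{\nu/d}\}$ |
| Unknown $C$, $H\ge T$ bits | $C$ | $C$ |

*Table 1: Cumulative regret up to logarithmic factors. The standard term $T^{\frac{\nu+d}{2\nu+d}}$ is to be added to each entry.*

### 2.1 Corrupted Samples

Let $D$ be a compact metric space and $k$ a continuous kernel with $k(x,x)\le1$. Let $\mathcal F$ be the unit ball of its RKHS; other norm bounds follow by rescaling. We assume that $\mathcal F$ contains a non-constant function, and write $\Delta_f(x)=\max_D f-f(x)$.

In round $t$, the adversary fixes a function $c_t:D\to[-B_0,B_0]$. The player then selects $x_t$ and observes
$$\tilde y_t=f(x_t)+c_t(x_t)+z_t,$$
where $f\in\mathcal F$ is unknown and the $z_t\sim N(0,\sigma^2)$ are independent. The adversary must satisfy $\sum_{t\le T}\|c_t\|_\infty\le C$. The regret is $R_T=\sum_{t\le T}\Delta_f(x_t)$. Throughout, $C\in\{0\}\cup[1,T]$, and $\sigma,B_0>0$ are constants.

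Fix a finite set $X\subseteq D$ and a measurable map $\pi:D\to X$ such that $|f(x)-f(\pi(x))|\le1/T$ for all $x\in D$ and $f\in\mathcal F$. Put $L=\log(2T|X|)$.

For the Matérn and SE kernels we take $D=[0,1]^d$. Their unit balls are uniformly Hölder continuous, so $L=O(\log T)$. Implied constants may depend on $\sigma$, $B_0$, the kernel and $d$. The symbols $O^*,\Omega^*,\Theta^*$ also hide powers of $\log T$ whose exponents are absolute constants.

**Existing bounds.** Let $\gamma_T$ be the maximum information gain. Bogunovic et al. (2020) obtained a corruption term of order $C\sqrt{T\gamma_T}$ and a lower bound of $\Omega(C)$. Bogunovic et al. (2022) obtained regret $O^*(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$ for known $C$. Related results cover Lipschitz functions (Kang et al., 2023) and classes of bounded eluder dimension (Ye et al., 2023). Adversarial kernel bandits (Iwazaki, 2026) differ from our setting in that each round's function must itself lie in the RKHS ball.

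### 2.2 Limited Randomness

An *$H$-bit algorithm* holds a private seed, uniform on $\{0,1\}^H$. At the start of any round it may also toss arbitrarily many *public* coins. The *transcript* consists of the public coins tossed so far and the past pairs $(x_i,\tilde y_i)$. The point $x_t$ is a function of the seed and the transcript.

When choosing $c_t$, the adversary knows $f$, the algorithm and the transcript, but neither the seed nor $z_t$. It therefore knows the conditional law $\Phi_t$ of $x_t$, as in Bogunovic et al. (2020). Public coins are only a convenience. Our lower bounds allow them and our algorithm can avoid them (Remark 2), so the results for $H=0$ describe deterministic algorithms.

**Existing bounds.** For deterministic algorithms, Cai and Scarlett (2021) proved the lower bounds $\Omega(C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}})$ for the Matérn kernel and $\Omega(C(\log T)^{d/2})$ for the SE kernel. For linear bandits, Liu et al. (2024) showed that hiding the current action from the adversary saves a factor $\sqrt d$ in the corruption term. We know of no earlier bounds for corrupted bandits in terms of the number of bits.

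### 2.3 Unknown Corruption Level

The *regret curve* of an algorithm is
$$\mathcal R(C)=\sup\ \mathbb E[R_T],$$
where the supremum is over $f\in\mathcal F$ and adversaries with budget $C$. The algorithm is the same for all $C$. A player who knows $C$ simply picks the algorithm whose curve is lowest at that point.

**Existing bounds.** For linear bandits on suitable finite action sets, an adversary who sees the action can force linear regret once $C$ exceeds a constant multiple of $\mathcal R(0)$ (Bogunovic et al., 2021; He et al., 2022). When the action is hidden, randomized model selection can adapt to $C$ (Wei et al., 2022).

## 3 Main Results

### 3.1 General Kernels

Our characterization uses a one-shot design problem. Fix $T$, $H$ and $R\ge0$. A *design for $f$* is a pair of measures $(\mu,\lambda)$ on $D$ with
$$\mu(D)\le T,\qquad \lambda(D)\le\min\{H,T\},\qquad \int\Delta_f\,d(\mu+\lambda)\le R.$$
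Here $\mu$ describes the samples that the adversary can predict, and $\lambda$ those that it cannot.

A function $g$ is *$C$-hidden* from $(\mu,\lambda)$ if there are measurable functions $u,v$ with
$$\|u\|_{L^1(\mu)}\le C,\quad \|g-u\|_{L^2(\mu)}\le1,\qquad \|v\|_\infty\le \frac CT,\quad \|g-v\|_{L^2(\lambda)}\le1. \tag{1}$$
The parts $u$ and $v$ can be erased by the adversary, and the remainders are masked by the noise. Define
$$\omega_{R,H}(C)=\sup_{f\in\mathcal F,\ x_f\in\arg\max f}\ \ \inf_{(\mu,\lambda)\text{ a design for }f}\ \ \sup_{g\in\mathcal F\ C\text{-hidden}}\ \Delta_{f+g}(x_f). \tag{2}$$
This quantity lies in $[0,2]$ and is non-decreasing in $C$.

**Theorem 1 (Lower Bound – General Kernels).** *Let $\eta=\min\{\frac1{20},\frac\sigma4,B_0\}$. For any $H$-bit algorithm, set $R=\mathcal R(0)/\eta$. Then, for all $C$,*
$$\mathcal R(C)=\Omega\big(R+C+\sqrt T+T\,\omega_{R,H}(C)\big).$$

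**Theorem 2 (Upper Bound – General Kernels).** *For every $R\ge0$ and $H\ge0$, there is an $H$-bit algorithm such that, for all $C$ simultaneously,*
$$\mathcal R(C)=O\Big(L^{7/2}\big(1+R+T\,\omega_{R,H}(C)\big)\Big).$$

Hence every $H$-bit algorithm is matched at every corruption level, within a factor $O(L^{7/2})$, by one member of the family in Theorem 2. Once the uncorrupted regret is fixed, there is no further trade-off between different corruption levels.

The proofs use only that $\mathcal F$ is a compact, convex and symmetric set of continuous functions bounded by one. They therefore also apply to Hölder balls and to finitely many arms.

### 3.2 Matérn and SE Kernels

Define the resolution $M(\epsilon)$ and its inverse $q$ by
$$\begin{aligned}
\text{Matérn:}&\quad M(\epsilon)=\epsilon^{-d/\nu}, & q(y)&=y^{-\nu/d},\\
\text{SE:}&\quad M(\epsilon)=\big(\log\tfrac1\epsilon\big)^d, & q(y)&=\exp(-y^{1/d}),
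\end{aligned}$$
with $q(\infty)=0$. For $n\ge1$, let $r(n)\in(0,1]$ solve $M(r)/r^2=n$. Thus $r(n)=n^{-\nu/(2\nu+d)}$ for the Matérn kernel, and $r(n)=\Theta(\sqrt{(\log(n+1))^d/n})$ for the SE kernel. Up to logarithmic factors, $r(n)$ is the optimal simple regret after $n$ uncorrupted samples.

Put $R^{\rm std}=T\,r(T)$ and
$$\Psi_{R,H}(C)=R+C+T\min\{q(R/C),\ r(H+1)\}.$$

**Theorem 3 (Optimal Regret Curves – Matérn and SE Kernels).** *For either kernel and all sufficiently large $T$, the following hold.*

1. *For every $H$-bit algorithm, there is $R\ge R^{\rm std}$ such that $\mathcal R(C)=\Omega^*(\Psi_{R,H}(C))$ for all $C$. For the Matérn kernel, one can take $R=\Theta(\mathcal R(0))$, and no logarithmic factor is lost.*
2. *For every $R\ge R^{\rm std}$, some $H$-bit algorithm has $\mathcal R(C)=O^*(\Psi_{R,H}(C))$ for all $C$.*

The minimum in $\Psi$ reflects two defenses. The player can sample every candidate region so often that hiding a peak is unaffordable, or it can rely on about $H$ unpredictable samples. Combining them gains nothing beyond logarithmic factors.

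Minimizing over $R$ gives the following.

**Corollary 1 (Known Corruption Level).** *For the Matérn kernel, the minimax regret of $H$-bit algorithms that know $C$ is*
$$\Theta^*\Big(T^{\frac{\nu+d}{2\nu+d}}+C+\min\Big\{C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}},\ T(H+1)^{-\frac{\nu}{2\nu+d}}\Big\}\Big).$$
*For the SE kernel with $C\le T^{1-\Omega(1)}$, it is*
$$\Theta^*\Big(\sqrt{T(\log T)^d}+C+\min\{C(\log T)^d,\ T\,r(H+1)\}\Big).$$

For the Matérn kernel, the deterministic lower bound of Cai and Scarlett thus persists for all $H\le(T/C)^{\frac{2\nu+d}{\nu+d}}$. For example, take $\nu=5/2$, $d=5$ and $C=R^{\rm std}=T^{3/4}$. The optimal regret stays at $T^{11/12}$ until $H=T^{1/3}$. It then falls as $TH^{-1/4}$, and reaches $T^{3/4}$ only at $H=T$.

**Corollary 2 (Additive Robustness).** *For either kernel, some $T$-bit algorithm has $\mathcal R(C)=O^*(R^{\rm std}+C)$ for all $C$. Any algorithm with this guarantee needs $T/\mathrm{polylog}(T)$ bits.*

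The first claim is Theorem 3(2) with $R=R^{\rm std}$. For the second, Theorem 3(1) at $C=0$ gives $R=O^*(R^{\rm std})$. At $C=R$, it then gives $r(H+1)=O^*(r(T))$.

### 3.3 Finite-Dimensional Kernels

The need for many bits already appears with two arms and the identity kernel. Take $f=(0,-\epsilon)$ and $g=(0,2\epsilon)$ with $\epsilon=\frac12(H+1)^{-1/2}$. Then $g$ is $2R$-hidden from every design, so $\omega_{R,H}(2R)\ge\epsilon$. By Theorem 1, regret $O(\sqrt T+C)$ for all $C$ requires $\Omega(T)$ bits.

A curved action set behaves differently.

**Proposition 1 (Linear Kernel).** *For the linear kernel on the unit ball of $\mathbb R^d$, with $d\ge2$ fixed, both parts of Theorem 3 hold with $R^{\rm std}=\sqrt T$ and*
$$\Psi_{R,H}(C)=R+C+\min\{C^2/R,\ T/\sqrt{H+1}\}.$$

On the ball, a deterministic algorithm with $O^*(\sqrt T)$ uncorrupted regret can therefore keep its regret sublinear up to $C\approx T^{3/4}$. With two arms, it fails at $C\approx\sqrt T$. The proof is in Appendix B.

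## 4 Mathematical Analysis and Proofs

### 4.1 General Kernels – Lower Bound

**Step 1: A baseline.** Take a non-constant $h\in\mathcal F$, and consider the two functions $\pm\eta(C/T+T^{-1/2})h$ with corruptions $c_t=\mp\eta(C/T)h$. The two transcript laws have KL divergence at most $2\eta^2/\sigma^2$, and hence total variation distance at most $1/4$.

On any sequence of points, the two regrets add up to $\eta(C+\sqrt T)(\max h-\min h)$. Therefore
$$\mathcal R(C)=\Omega(C+\sqrt T). \tag{3}$$
Also $\mathcal R(C)\ge\mathcal R(0)=\eta R$. It remains to bound $\omega=\omega_{R,H}(C)$, which we may assume is positive.

**Step 2: Few rounds are unpredictable.** Call a seed *consistent* if it would have produced the points in the transcript. The observations depend on the seed only through those points. Given the transcript, the seed is therefore uniform among the consistent ones, whatever the function and the adversary. In particular, $\Phi_t$ is a fixed function of the transcript.

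If some point has $\Phi_t$-probability above $1/2$, call it the *favorite* of round $t$. Call the round a *surprise* if $x_t$ is not a favorite. Each surprise at least halves the set of consistent seeds, so there are at most $H$ surprises.

**Step 3: The algorithm induces a design.** Choose $(f,x_f)$ for which the infimum in (2) exceeds $\omega/2$. Let $\mathbb P_0$ be the transcript law for the function $\eta f$ without corruption. Under $\mathbb P_0$, let $\lambda$ and $\mu_0$ be the expected counting measures of the points played in surprises and in the other rounds, respectively. Set
$$\mu=\tfrac12(\mu_0+T\delta_{x_f}),$$
where $\delta_{x_f}$ is a unit mass.

Since $\int\Delta_f\,d(\mu_0+\lambda)\le\mathcal R(0)/\eta=R$, the pair $(\mu,\lambda)$ is a design for $f$. Hence some $g\in\mathcal F$ with $\Delta_{f+g}(x_f)\ge\omega/2$ satisfies (1). Clipping $u(x)$ and $v(x)$ to the interval between $0$ and $g(x)$ preserves (1), so we may assume $|u|,|v|\le1$.

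**Step 4: The attack.** Let the true function be $f'=\eta(f+g)\in\mathcal F$. Let $c_t$ equal $-\eta u$ at the favorite, if there is one, and $-\eta v$ everywhere else. Then $|c_t|\le B_0$. Ignore the budget for now, and let $\mathbb P_1$ be the resulting transcript law. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{\eta^2}{2\sigma^2}\Big(\|g-u\|^2_{L^2(\mu_0)}+\|g-v\|^2_{L^2(\lambda)}\Big)\le\frac{3\eta^2}{2\sigma^2}.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

A favorite is played with conditional probability above $1/2$. Viewing $c_t$ as a function of the transcript, we therefore have
$$\mathbb E_0\sum_t\|c_t\|_\infty\le2\eta\|u\|_{L^1(\mu_0)}+\eta C\le5\eta C\le \frac C4.$$
By (1) and Cauchy–Schwarz,
$$\mathbb E_0\Big[T|g(x_f)|+\sum_t|g(x_t)|\Big]=2\|g\|_{L^1(\mu)}+\|g\|_{L^1(\lambda)}\le3(C+\sqrt T).$$
Let $\mathcal E$ be the event that the two random quantities in these displays are at most $C$ and $12(C+\sqrt T)$, respectively. Markov's inequality gives $\mathbb P_0[\mathcal E]\ge1/2$, so $\mathbb P_1[\mathcal E]\ge1/4$.

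Now stop the attack just before it would exceed the budget. This changes nothing on $\mathcal E$, so $\mathcal E$ has probability at least $1/4$ under a legal adversary. Since $f(x_t)\le f(x_f)$, the regret for $f'$ on $\mathcal E$ satisfies
$$R_T\ge\eta\Big(T\Delta_{f+g}(x_f)+\sum_t\big(g(x_f)-g(x_t)\big)\Big)\ge\eta\Big(\frac{T\omega}2-12(C+\sqrt T)\Big).$$
Thus $T\omega\le8\mathcal R(C)/\eta+24(C+\sqrt T)$. Together with (3), this proves Theorem 1. ∎

**Remark 1.** The seed length was used only to bound $\lambda(D)$. This has two consequences for algorithms with unlimited randomness.

- Suppose that the adversary sees $x_t$ and pays only $|c_t(x_t)|$. It can then treat every played point as the favorite, so Theorems 1 and 2 describe that model with $H=0$.
- Suppose that the algorithm changes its point at most $S$ times in expectation on uncorrupted instances. After the first round, a surprise is conditionally at most twice as likely as a change. Theorem 1 therefore holds with $H=2S+1$, and additive robustness also requires nearly linearly many switches.

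### 4.2 General Kernels – Upper Bound

Write $\omega=\omega_{R,H}$. We first turn (2) into linear estimators.

**Lemma 1 (Estimators from Designs).** *Let $f_0\in\mathcal F$ have maximizer $x_0$, and let $C'\ge0$. There are measures $\mu,\lambda$ on $X$ with*
$$\mu(X)\le T,\qquad \lambda(X)\le\min\{H,T\},\qquad \int\Delta_{f_0}\,d(\mu+\lambda)\le R+2\|f_0\|_k,$$
*such that the following holds. For each $x\in X$, there are $a,b:X\to\mathbb R$ with*
$$\begin{aligned}
&\sup_{f\in\mathcal F}\Big|f(x)-f(x_0)-\int af\,d\mu-\int bf\,d\lambda\Big|\\
&\qquad+\|a\|_{L^2(\mu)}+C'\|a\|_\infty+\|b\|_{L^2(\lambda)}+\frac{C'}T\|b\|_{L^1(\lambda)}\ \le\ \beta_x,
\end{aligned} \tag{4}$$
*where $\beta_x=2\big(\Delta_{f_0}(x)+\omega(C')+1/T\big)$.*

*Proof.* Take a design for $f_0$ whose inner supremum in (2) is at most $\omega(C')+1/T$. Let $(\mu,\lambda)$ be its image under $\pi$. The total mass is at most $2T$, and $\pi$ changes $\Delta_{f_0}$ by at most $\|f_0\|_k/T$. This gives the first display.

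Suppose that $g\in\mathcal F$ is $C'$-hidden from $(\mu,\lambda)$, with witnesses $u,v$. Then $g/2$ is $C'$-hidden from the original design, with witnesses $\frac12u\circ\pi$ and $\frac12v\circ\pi$, because $|g-g\circ\pi|\le1/T$. Hence $\Delta_{f_0+g/2}(x_0)\le\omega(C')+1/T$, which implies $g(x)-g(x_0)\le\beta_x$.

Now work in $\mathbb R^{X\cup\{x_0\}}$. Let $\mathcal K_0$ be the restriction of $\mathcal F$. Let $\mathcal K_1$ and $\mathcal K_2$ be the sets defined by the conditions on $u$ and on $v$ in (1), at level $C'$. We have shown that the support function of $\mathcal K_0\cap\mathcal K_1\cap\mathcal K_2$ at $\delta_x-\delta_{x_0}$ is at most $\beta_x$.

These convex sets all contain the origin in their relative interiors. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1).

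The support function of $\mathcal K_1$ is finite only at signed measures $a\mu$. Taking $a=0$ off the support of $\mu$, it equals $\|a\|_{L^2(\mu)}+C'\|a\|_\infty$ there. That of $\mathcal K_2$ is finite only at signed measures $b\lambda$, where it equals $\|b\|_{L^2(\lambda)}+\frac{C'}T\|b\|_{L^1(\lambda)}$. This gives (4). ∎

**The algorithm.** The *levels* are the numbers $0,1,2,4,8,\dots$ not exceeding $T$. Set
$$\ell=\lceil\log_2(2T^3|X|)\rceil,\qquad Q=20\ell,\qquad K=10\Big(3+\sqrt{(1+\sigma^2)Q}\Big),$$
and let $m=\Theta(L)$ be a sufficiently large odd integer.

The algorithm keeps an estimate $\hat f\in\mathcal F$, initially zero, with maximizer $\hat x$ and gap function $\hat\Delta=\Delta_{\hat f}$. It runs epochs indexed by $n=1,2,4,\dots$ until time $T$. Every epoch that starts has $s:=n/T\le1$. Epoch $n$ proceeds as follows.

1. For each level $C'$, apply Lemma 1 to $f_0=\frac{s}{64K}\hat f$ and $x_0=\hat x$. Run $m$ *blocks* of $2n$ rounds with the resulting $(\mu,\lambda)$.

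2. Each round of a block is, independently, either a *probe* of a point of $X$ or a play of $\hat x$. In the first $n$ rounds, $x$ is probed with probability $\mu(x)/T$, using public coins. In the last $n$ rounds, $x$ is probed with probability $\lambda(x)/(QT)$, using private coins. At most $\lfloor10sH/Q\rfloor$ private probes are allowed in a block; after that, $\hat x$ is played.

3. For each block and each $x\in X$, use the weights $a,b$ from Lemma 1 to form
$$Z=\frac1s\Big(\sum_{\text{public probes}}a(x_t)\tilde y_t+Q\sum_{\text{private probes}}b(x_t)\tilde y_t\Big).$$
Let $Z_{C'}(x)$ be the median over the $m$ blocks of level $C'$.

4. Say that $h\in\mathcal F$ *fits level $C'$* if, for all $x\in X$,
$$|h(x)-h(\hat x)-Z_{C'}(x)|\le\frac{K\beta_x}s=\frac{\hat\Delta(x)}{32}+\frac{2K(T\omega(C')+1)}n. \tag{5}$$
Find the smallest level $C''$ such that some $h\in\mathcal F$ fits all levels $C'\ge C''$, and take such an $h$ as the next estimate. If there is no such level, keep $\hat f$.

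**Step 1: Counting bits.** We generate each private probe by drawing its waiting time, truncated at $n+1$, together with its location. This draw has at most $(T+1)|X|$ outcomes, so $\ell$ bits simulate it within total variation $T^{-2}$.

A block makes at most $10sH/Q$ such draws. The values of $s$ over all blocks that start sum to at most $2$. The algorithm therefore uses at most $20H\ell/Q=H$ bits.

There are at most $T$ draws in total, so the simulation error changes the expected regret by $O(1)$. We henceforth analyze exact draws. These are equivalent to using a fresh private coin in each round.

**Step 2: Accuracy of one block.** Let $C$ be the true budget and $C_*$ the largest level not exceeding it, so that $C\le2C_*$. Fix a level $C'\ge C_*$ and a point $x\in X$. Condition on everything before a block of that level, and at first ignore the cap on private probes.

Consider $Z$ with the corruptions removed. It is a sum of independent terms. By (4), its bias as an estimate of $f(x)-f(\hat x)$ is at most $\beta_x$, and its variance is at most
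$$\frac{1+\sigma^2}s\Big(\|a\|_{L^2(\mu)}^2+Q\|b\|_{L^2(\lambda)}^2\Big)\le\frac{(1+\sigma^2)Q\beta_x^2}{s}.$$

Corruptions of public probes change $Z$ by at most $C\|a\|_\infty/s$. In a round of the second half, $c_t$ is fixed before that round's private coin. Its conditional expected absolute effect on $Z$ is thus at most
$$\frac Qs\cdot\frac{\|b\|_{L^1(\lambda)}}{QT}\,\|c_t\|_\infty.$$
By (4) and $C\le2C'$, the total expected absolute effect of the corruptions is at most $2\beta_x/s$. Since $s\le1$, we conclude that
$$\mathbb E\,\big|Z-(f(x)-f(\hat x))\big|\le\frac{K\beta_x}{10s}.$$

The error therefore exceeds $K\beta_x/s$ with probability at most $0.1$. The expected number of private probes is at most $sH/Q$, so the cap alters the block with probability at most $0.1$. Each block is thus accurate with conditional probability at least $0.8$.

By the Azuma–Hoeffding inequality, a median is inaccurate with probability at most $e^{-0.18m}$. Take a union bound over epochs, levels and points of $X$. With probability at least $1-1/T$, the true function fits every level $C'\ge C_*$ in every completed epoch. Call this event $\mathcal G$.

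**Step 3: The estimated gaps improve.** Put $V=80K(T\omega(C)+1)$ and $\Delta=\Delta_f$. We claim that on $\mathcal G$, at the start of epoch $n$,
$$\Delta\le2\hat\Delta+\frac Vn\qquad\text{and}\qquad\hat\Delta\le2\Delta+\frac Vn\qquad\text{on }D. \tag{6}$$
This holds for $n=1$, because $\hat\Delta=0$ and $\Delta\le2\le V$.

Assume (6) for $n$. Let $\hat f^+$ be the next estimate, and put $e=\hat f^+-f$. On $\mathcal G$ we have $C''\le C_*$, so both $f$ and $\hat f^+$ fit level $C_*$. Subtract the two instances of (5), and pass from $X$ to $D$ at a cost of at most $3/T$. For all $x\in D$, this gives
$$|e(x)-e(\hat x)|\le\frac{\hat\Delta(x)}{16}+\frac{5K(T\omega(C)+1)}n\le\frac{\Delta(x)}8+\frac V{8n}.$$
The new gap function is
$$\hat\Delta^+(x)=\max_{x'}\big[\Delta(x)-\Delta(x')+e(x')-e(x)\big].$$
We bound it from below by taking $x'$ to maximize $f$, and from above by using $\Delta(x')\ge0$. The result is
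$$\frac78\Delta(x)-\frac V{4n}\le\hat\Delta^+(x)\le\frac98\Delta(x)+\frac V{4n},$$
which implies (6) for $2n$.

**Step 4: The regret.** By (6), the regret of a block on $\mathcal G$ is at most $2V+2\sum_t\hat\Delta(x_t)$, with the sum taken over that block. Plays of $\hat x$ contribute nothing to the sum. By Lemma 1, its conditional expectation is at most
$$s\int\hat\Delta\,d(\mu+\lambda)\le64KR+2.$$
There are $O(L^3)$ blocks, and $K=O(\sqrt L)$. The complement of $\mathcal G$ contributes $O(1)$ to the expected regret. This proves Theorem 2. ∎

**Remark 2.** The public coins of a block can be replaced by one extra observation $\tilde y$ taken just before it. Given the past, $\tilde y$ is Gaussian with variance $\sigma^2$. As $N\to\infty$, the fractional part of $N\tilde y$ converges in total variation to the uniform distribution, uniformly in the mean. This costs $O(L^3)$ additional regret, and makes the algorithm deterministic when $H=0$.

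### 4.3 Matérn and SE Kernels

Let $\kappa=1$ for the Matérn kernel, and $\kappa=(\log\log T)^d=O(\log T)$ for the SE kernel. In the three lemmas below, $\epsilon\in[1/T,\epsilon_0]$ for a sufficiently small constant $\epsilon_0$, and $M=M(\epsilon)$. The first two are proved in Appendix A.

**Lemma 2 (Norming Sets).** *There is a constant $\Lambda$ such that every non-empty compact $A\subseteq D$ has a subset $S$ of size $O(M)$ satisfying*
$$\max_A|g|\le\Lambda\max_S|g|+\epsilon\qquad\text{for all }g\in\mathcal F.$$

**Lemma 3 (Peaks Dominated by the Gap).** *There are $f\in\mathcal F$ with a maximizer $x_f$, and non-negative $g_1,\dots,g_J\in\mathcal F$ with $J=\Omega(M/\kappa)$, such that*
$$\sum_jg_j\le2\cdot6^d\,\Delta_f,\qquad\sum_jg_j^2\le4\cdot6^d\epsilon^2,\qquad\Delta_{f+g_j}(x_f)=\Omega(\epsilon).$$

**Lemma 4 (Evaluating the Design Problem).** *For a sufficiently small constant $c>0$, the following hold.*

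- *(i) If $(C+1/\epsilon)M\log T\le c\min\{R,T\epsilon\}$, then $\omega_{R,H}(C)\le3\epsilon$.*
- *(ii) If $C\le cT\epsilon$ and $\epsilon^{-2}M\log T\le c\min\{H,T,R/\epsilon\}$, then $\omega_{R,H}(C)\le3\epsilon$.*
- *(iii) If $\kappa R\le cCM$ and $\kappa\epsilon^2H\le cM$, then $\omega_{R,H}(C)=\Omega(\epsilon)$.*
- *(iv) If $\kappa\epsilon^2T\le cM$, then $\omega_{R,H}(0)=\Omega(\epsilon)$.*

*Proof.* For the upper bounds, fix $f$ and $x_f$. Let $A_i=\{\Delta_f\le2^i\epsilon\}$ for $0\le i<I$, where $I=O(\log T)$ is large enough that $A_{I-1}=D$. Let $S_i\subseteq A_i$ be given by Lemma 2.

For $N>0$, let $\rho_N$ be the sum over $i$ of the uniform measures on $S_i$ with total mass $N/(I2^i)$. Then $\rho_N(D)\le N$ and $\int\Delta_f\,d\rho_N\le N\epsilon$. Each point of $S_i$ has mass at least $2^{-i}w$, where $w=\Omega(N/(M\log T))$.

For (i), use the design $(\rho_N,0)$ with $N=\min\{T,R/\epsilon\}$. By (1), a hidden $g$ satisfies $|g|\le2^i(C/w+w^{-1/2})$ on $S_i$. For (ii), use $(0,\rho_N)$ with $N=\min\{H,T,R/\epsilon\}$. A hidden $g$ then satisfies $|g|\le C/T+2^iw^{-1/2}$ on $S_i$.

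In both cases, the hypothesis makes the bound at most $2^i\epsilon/(2\Lambda)$. Lemma 2 then gives $|g|\le2^{i-1}\epsilon+\epsilon$ on $A_i$. Taking the least $i$ with $x\in A_i$, we obtain $|g(x)|\le\Delta_f(x)+3\epsilon/2$. Hence
$$\Delta_{f+g}(x_f)=\max_x\big[g(x)-g(x_f)-\Delta_f(x)\big]\le3\epsilon.$$

For the lower bounds, take the functions of Lemma 3 and any design for $f$. In (iii), the average over $j$ of $\|g_j\|_{L^1(\mu)}$ is $O(R/J)\le C/3$. The average of $\|g_j\|^2_{L^2(\lambda)}$ is $O(\epsilon^2H/J)\le1/3$. By Markov's inequality, some $g_j$ satisfies (1) with $u=g_j$ and $v=0$.

In (iv), the average of $\|g_j\|^2_{L^2(\mu+\lambda)}$ is $O(\epsilon^2T/J)\le1$. Some $g_j$ therefore satisfies (1) with $u=v=0$. ∎

**Proof of Theorem 3(1).** Apply Lemma 4(iv) with $\epsilon$ a small constant multiple of $r(T)/\sqrt\kappa$. Theorem 1 gives $\mathcal R(0)=\Omega(R^{\rm std}/\sqrt\kappa)$. For a large constant $\zeta$, the value $R=\zeta\kappa\,\mathcal R(0)$ thus satisfies $R\ge R^{\rm std}$.

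We have $\mathcal R(C)\ge R/(\zeta\kappa)$ and $\mathcal R(C)=\Omega(C)$. It remains to show that $\mathcal R(C)=\Omega(T\epsilon)$ for
$$\epsilon=\min\big\{q(R/C),\ r(H+1)/\sqrt{\zeta\kappa}\big\}\le\epsilon_0.$$
If $\epsilon<1/T$, this follows from (3). Otherwise, $M(\epsilon)\ge R/C$ and $M(\epsilon)\ge\zeta\kappa\epsilon^2H$. For large $\zeta$, Lemma 4(iii) therefore applies with regret parameter $\mathcal R(0)/\eta$, and Theorem 1 gives the claim. ∎

**Proof of Theorem 3(2).** Run the algorithm of Theorem 2 with parameter $R'=\zeta R\log T$, for a large constant $\zeta$. Every $\epsilon\in[R'/T,\epsilon_0]$ exceeds $r(T)$, so $M(\epsilon)/\epsilon\le T\,r(T)\le R$. Consequently, Lemma 4(i) applies with
$$\epsilon_1=\max\{R'/T,\ q(R/C)\},$$
and Lemma 4(ii) applies with
$$\epsilon_2=\max\big\{R'/T,\ \zeta C/T,\ \sqrt{\zeta\log T}\;r(H+1)\big\},$$
whenever the respective value is at most $\epsilon_0$. If $\epsilon_i>\epsilon_0$, as is the case for $\epsilon_2$ when $H=0$, then $\omega_{R',H}(C)\le2=O(\epsilon_i)$.

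In all cases,
$$T\omega_{R',H}(C)=O(T\min\{\epsilon_1,\epsilon_2\})=O^*(\Psi_{R,H}(C)).\qquad∎$$

### 4.4 Comparison of Proof Techniques

- The attack extends that of Cai and Scarlett (2021), whose adversary erases every sample of a deterministic player. Ours erases the favorite, and a change of measure accounts for the surprises. Charging the attack to the uncorrupted regret follows the idea of Bogunovic et al. (2021) and He et al. (2022). Lemma 3 makes this cheaper by a factor of order $J$.
- Predicting a player who has little randomness is a classical idea in repeated games (Neyman and Okada, 2000; Budinich and Fortnow, 2011). There, a predictable round loses payoff. Here it loses only information, so the number of bits needed is a sample complexity.
- The quantity (2) is related to the modulus of continuity of Donoho (1994), whose passage to linear estimators underlies Lemma 1, and to the decision-estimation coefficient of Foster et al. (2021).
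- Sampling from a design and aggregating robustly follows Camilleri et al. (2021). Re-estimating all gaps in each epoch follows Gupta et al. (2019). Step 4 of the algorithm is a form of the method of Lepski (1990).

## 5 Conclusion

We have characterized the regret curves attainable in corrupted GP bandit optimization for every kernel and every amount of private randomness, with explicit formulas for the Matérn, SE and linear kernels.

Several matters remain open. We have not optimized the logarithmic factors, and our algorithm is not claimed to be computationally efficient. The factor $L$ grows with the dimension of the domain, so we do not determine the dependence of the constants on $d$. Finally, our lower bound allows the adversary unlimited computation, and does not rule out pseudorandom defenses against efficient adversaries.

## References

- T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 2012.
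- I. Bogunovic, A. Krause, J. Scarlett. Corruption-tolerant Gaussian process bandit optimization. *AISTATS*, 2020.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.
- I. Bogunovic, Z. Li, A. Krause, J. Scarlett. A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits. *NeurIPS*, 2022.
- M. Budinich, L. Fortnow. Repeated matching pennies with limited randomness. *EC*, 2011.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- X. Cai, J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*, 2021.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
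- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- Y. Kang, C.-J. Hsieh, T. Lee. Robust Lipschitz bandits to adversarial corruptions. *NeurIPS*, 2023.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
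- A. Neyman, D. Okada. Repeated games with bounded entropy. *Games Econom. Behav.*, 2000.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.
- C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.
- C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*, 2023.

## A Proofs of Lemmas 2 and 3

### A.1 Existing Results

**Matérn kernel.** The RKHS is norm-equivalent to the Sobolev space of order $\nu+d/2$. On any cube of side $w\le1$ in $D$, each $g\in\mathcal F$ is uniformly within $O(w^\nu)$ of a polynomial of degree at most $\lceil\nu+d/2\rceil$. This follows from Dupont and Scott (1980), the Sobolev embedding and scaling. A fixed smooth bump, rescaled to width $w\le1$ and height one, has norm $O(w^{-\nu})$ (Bull, 2011).

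**SE kernel.** Let $l$ be the length-scale and $E(x)=e^{-\|x\|^2/(2l^2)}$. The functions $E(x)x^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$, over multi-indices $\alpha$, form an orthonormal basis of the RKHS (Steinwart et al., 2006).

### A.2 Proof of Lemma 2

Let $\mathcal V$ be a space of continuous functions on a compact set $A$, of finite dimension $N$. Choose a set $S$ of $N$ points maximizing the absolute interpolation determinant. By Cramer's rule, the Lagrange basis is bounded by one on $A$. Hence
$$\max_A|P|\le N\max_S|P|\qquad\text{for all }P\in\mathcal V. \tag{7}$$

For the Matérn kernel, divide $D$ into $O(\epsilon^{-d/\nu})$ cubes, small enough that the polynomial approximation error is a small constant multiple of $\epsilon$. Apply (7) to the polynomials on the intersection of $A$ with each cube. Here $N=O(1)$, so the union of the resulting sets has the required properties.

For the SE kernel, truncate the expansion of $g$ at total degree $n\ge3$. This gives a function $EP$, with $P$ a polynomial. By Cauchy–Schwarz, the error on $D$ is at most
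$$\Big(\sum_{j>n}\frac{(d/l^2)^j}{j!}\Big)^{1/2}=e^{-\Omega(n\log n)}.$$
This is a small constant multiple of $\epsilon$ for some $n$ with $n\log n=O(\log\frac1\epsilon)$.

We now use a power trick from Bloom et al. (2012). Let $j=\lceil\log n\rceil$, and apply (7) to the polynomials of degree at most $nj$. Then $|S|\le(nj+1)^d=O(M)$. Applying (7) to $P^j$ gives
$$\max_A|P|\le(nj+1)^{d/j}\max_S|P|\le e^{3d}\max_S|P|.$$
Since $E$ lies between two positive constants on $D$, the lemma follows. ∎

### A.3 Proof of Lemma 3

We construct a function $p:D\to[0,1]$ with $p(0)=0$ and $p=\Omega(1)$ on $[\frac12,1]^d$. We also construct functions $\phi_j:D\to[0,1]$ with $\sum_j\phi_j\le6^d$, and with $\phi_j(\xi_j)=1$ for some $\xi_j\in[\frac12,1]^d$. We then set
$$f=-\epsilon p,\qquad x_f=0,\qquad g_j=2\epsilon p\,\phi_j.$$
Since $\Delta_f=\epsilon p$ and $(f+g_j)(\xi_j)-(f+g_j)(0)=\epsilon p(\xi_j)$, the three properties displayed in the lemma hold. It remains to give the construction, and to check the norms and the value of $J$.

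For the Matérn kernel, let $p$ be a fixed smooth function that vanishes at $0$ and equals one on $[\frac12,1]^d$. Let the $\phi_j$ be bumps with disjoint supports in that cube, whose width is a large constant multiple of $\epsilon^{1/\nu}$. Then $f,g_j\in\mathcal F$ and $J=\Omega(\epsilon^{-d/\nu})$.

For the SE kernel, let $p(x)=x_1E(x)$, where $x_i$ denotes the $i$-th coordinate. For odd $n$, let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and put
$$F(t)=\Big(\frac{\mathsf T_n(t)}{nt}\Big)^2.$$
This is a polynomial with $F(0)=1$. Since $|\mathsf T_n(\sin\theta)|=|\sin n\theta|$, it satisfies $0\le F(t)\le\min\{1,(nt)^{-2}\}$ on $[-1,1]$.

Let $\xi_j$ range over $[\frac12,1]^d\cap\frac1n\mathbb Z^d$, and set $\phi_j(x)=\prod_iF(x_i-\xi_{j,i})$. Then $J\ge(n/2)^d$ and
$$\sum_j\phi_j\le(2+\pi^2/3)^d\le6^d.$$

The polynomial $x_1\phi_j$ has degree at most $2dn$, and its coefficients have absolute sum $e^{O(n)}$. The orthonormal basis above therefore gives $\|g_j\|_k\le\epsilon\,e^{O(n\log n)}$. We may thus take $n=\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon)$. Since $\epsilon\ge1/T$, this gives $J=\Omega(M/\kappa)$. ∎

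## B Proof of Proposition 1

By Theorems 1 and 2, it suffices to evaluate $\omega_{R,H}$. Theorem 1 gives $\mathcal R(0)=\Omega(\sqrt T)$, and multiplying $R$ by a constant changes $\Psi_{R,H}$ by at most a constant factor. We may therefore assume $R\ge\sqrt T$. Below, $x_i$ denotes the $i$-th coordinate.

**Lower bound.** Take $f(x)=\alpha x_1$ and $g(x)=\alpha x_2$, with
$$\alpha=\min\big\{C^2/(2TR),\ (H+1)^{-1/2}\big\}.$$
On the unit ball, $g^2\le2\alpha\Delta_f$. Every design therefore has $\|g\|_{L^1(\mu)}\le\sqrt{2T\alpha R}\le C$, and also $\|g\|^2_{L^2(\lambda)}\le\alpha^2H\le1$. Hence $g$ is $C$-hidden, and $\omega_{R,H}(C)\ge(\sqrt2-1)\alpha$.

**Upper bound.** By rotation, let $f(x)=\alpha x_1$ with $\alpha\ge0$. For $0<N\le T$, put $\varphi=\min\{1,\sqrt{R/(N\alpha)}\}$, with $\varphi=1$ if $\alpha=0$. Let $\rho_N$ place mass $N/d$ on $e_1$ and on each of the points $\sqrt{1-\varphi^2}\,e_1+\varphi e_i$ for $2\le i\le d$. Then $\int\Delta_f\,d\rho_N\le N\alpha\varphi^2\le R$.

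If $g=\langle\theta,\cdot\rangle$ is at most $\tau$ in absolute value on these points, then $\|\theta\|=O(\tau/\varphi)$. Consequently,
$$\Delta_{f+g}(x_f)\le\min\Big\{2\|\theta\|,\ \frac{\|\theta\|^2}{2\alpha}\Big\}=O\Big(\tau+\frac{\tau^2N}R\Big).$$

With the design $(\rho_T,0)$, a hidden $g$ has $\tau=O((C+\sqrt T)/T)$. This gives $T\omega_{R,H}(C)=O(R+C+C^2/R)$.

For $H\ge1$, use instead $(0,\rho_N)$ with $N=\min\{H,T,T^2/C^2\}$. A hidden $g$ then has $\tau=O(N^{-1/2})$, which gives $T\omega_{R,H}(C)=O(R+C+T/\sqrt{H+1})$. For $H=0$, this last bound follows from $\omega_{R,H}\le2$. Taking the smaller of the two bounds completes the proof. ∎
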